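\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,algorithm,float}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{On Best-Response Schemes that Converge at the Mixing Rate in Stochastic Nash Games with Scalar Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic Nash games whose proximal best-response (BR) map is controlled by a nonnegative matrix $\Gamma$ of spectral radius $a<1$. The standard BR scheme needs on the order of $(1-a)^{-1}\ln(1/\epsilon)$ rounds of communication to reach accuracy $\epsilon$. We ask whether $a$ is the real obstacle, and show that for scalar strategies it is not. What matters is the mixing time $\tau$ of the Markov chain obtained by normalizing $\Gamma$. (i) A scheme in which each player extrapolates from its own past responses needs $\cO(\tau\ln\frac{2}{1-a}\ln\frac1\epsilon)$ rounds. (ii) If the players also share a few averages, then $\cO(\tau\ln\frac{1}{(1-a)\epsilon})$ rounds suffice. Both bounds are global and do not otherwise depend on the number of players. The BR map need not be differentiable or order preserving, and no potential is assumed. (iii) With responses computed by stochastic approximation, the same bounds hold and each player takes $\widetilde\cO(\tau(1-a)^{-2}\epsilon^{-2})$ projected stochastic gradient steps. (iv) A lower bound for all randomized methods shows that the worst-case number of rounds at high accuracy is $\Theta(\min\{\tau,(1-a)^{-1}\}\ln\frac1\epsilon)$. For strategies of unrestricted dimension, no such improvement is possible even when $\tau=1$.
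\end{abstract}

\section{Introduction}
Best-response (BR) schemes suit networked games because a player needs to know only its own cost. For convex games, Facchinei and Pang \cite{FP} bounded the sensitivity of the proximal BR map by a nonnegative matrix $\Gamma$ and proved convergence when $\rho(\Gamma)<1$. Lei, Shanbhag, Pang and Sen \cite{LSPS} carried this theory over to expectation-valued costs. They allowed inexact, randomized and delayed responses, and observed that BR schemes communicate far less than stochastic gradient (SG) schemes. Their rates depend on $\Gamma$ through a single number $a$, a norm or the spectral radius, and each digit of accuracy costs about $(1-a)^{-1}$ rounds. This can be a large number. In their capacity game with $N$ firms, $1-a=1/(2N+3)$.

For general contractions in high dimension the rate $a$ cannot be improved \cite{PR}. Methods with a polylogarithmic dependence on $1/(1-a)$ exist, but their bounds grow with the dimension, which here is $N$ \cite{HKS,CLY,SF}. Anderson-type directions have been added to BR schemes with global convergence and a superlinear local rate under further conditions \cite{LTB}. The results closest in spirit to ours come from dynamic programming. There the dominant mode of value iteration can be removed, leaving a rate that depends on the ergodicity of the underlying chain \cite{Wh,MW,Be,LRRF}. These results require an affine map, or the identity $T(x+c\one)=T(x)+ac\one$ of Bellman operators. The deflation method of \cite{SK} treats smooth nonlinear maps near a solution. This leaves the following question. \emph{If all that is known about a game is its matrix $\Gamma$, can the dominant mode still be removed, globally and for any number of players?}

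{\bf Challenge and motivation:} The matrix $\Gamma$ only bounds the absolute values of the slopes of the BR map. The signs of those slopes are unknown and may change from point to point, and constraints and recourse terms create kinks. There is thus no fixed eigenvector to deflate. Moreover, the motion toward the equilibrium may be smaller than the error by a factor $1-a$, so any transient can hide it.

{\bf A sign-based approach:} When $\Gamma$ mixes quickly, BR can be slow only if almost all players are almost equally far from their equilibrium strategies. A scalar player then lacks just one bit, namely the side on which its equilibrium strategy lies. We show that most players can read this bit from their own responses. They then jump, and the next few responses correct those who jumped the wrong way.

{\bf Contributions:} Let $\tau$ be the mixing time in Assumption~\ref{as} below, and let $D$ bound the lengths of the strategy intervals. Table~\ref{tab} summarizes the results.

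\paragraph{(i) \em A local scheme:} We give a rule that uses only a player's own past responses and replaces $(1-a)^{-1}$ by $\tau\ln\frac2{1-a}$ (Theorem~\ref{t1}). For bounded $\tau$, the dependence on $1/(1-a)$ improves exponentially.

\paragraph{(ii) \em An optimal rate:} Sharing a few averages gives a linear rate $1-\Omega(1/\tau)$ that does not involve $a$ at all (Theorem~\ref{t2}). The proof rests on the fact that approximate equilibria lie close to a line.

\paragraph{(iii) \em Inexact responses:} Noisy responses can be repaired so that they are exact for a nearby map with the same $\Gamma$. This gives a bound on the number of SG steps (Theorem~\ref{t3}).

\paragraph{(iv) \em Lower bounds:} The rate in (ii) is optimal up to a constant factor in the exponent whenever $\tau\le(1-a)^{-1}$, and some restriction on the dimension of the strategies is necessary (Theorem~\ref{t4}).

\begin{table}[H]\centering\small
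\begin{tabular}{|l|c|c|}\hline
Scheme & Rounds & SG steps per player\\\hline
Inexact BR \cite[Corollary 1]{LSPS} & $\frac{1}{1-a}\ln\frac D\epsilon$ & $(1-a)^{-3}\epsilon^{-2}$\\\hline
Algorithm~\ref{a1} & $\tau\ln\frac2{1-a}\,\ln\frac D\epsilon$ & $\tau(1-a)^{-2}\epsilon^{-2}$\\\hline
Algorithm~\ref{a2} & $\tau\ln\frac1{1-a}+\tau\ln\frac D\epsilon$ & $\tau(1-a)^{-2}\epsilon^{-2}$\\\hline
Lower bound & $\min\{\tau,\frac1{1-a}\}\ln\frac D\epsilon$ & \\\hline
\end{tabular}
\caption{Orders of the bounds. The last column omits logarithmic and problem constants. The first row refers to the mean Euclidean error, the others to the maximum error with high probability.}\label{tab}
\end{table}

{\bf Organization:} Section~\ref{s2} sets up the problem. Sections~\ref{s3} and \ref{s4} analyze the two schemes with exact responses, and Section~\ref{s5} treats inexact ones. Section~\ref{s6} proves the lower bounds and Section~\ref{s7} concludes.

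{\bf Notations:} Absolute values and inequalities between vectors or matrices are entrywise, and $\one$ is the all-ones vector. For a probability vector $\pi$ we put $\|v\|_\pi=\sum_i\pi_i|v_i|$ and $\langle u,v\rangle_\pi=\sum_i\pi_iu_iv_i$. A \emph{sign vector} of $v$ is any $\sigma\in\{\pm1\}^N$ with $\sigma_iv_i=|v_i|$ for all $i$. Constants hidden by $\cO(\cdot)$ are absolute.

\section{Problem Formulation and Preliminaries}\label{s2}
\subsection{Problem statement}
Player $i\in\{1,\dots,N\}$ minimizes a cost $f_i(x_i,x_{-i})=\mathbb E[\psi_i(x_i,x_{-i};\xi)]$, convex in $x_i$, over a compact interval $X_i$ of length at most $D$. Let $X=\prod_iX_i$. For $\mu>0$, the proximal BR to $y\in X$ is
\[
\widehat x_i(y)=\operatorname*{argmin}_{x_i\in X_i}\Big[f_i(x_i,y_{-i})+\frac\mu2(x_i-y_i)^2\Big].
\]
We extend it to $\R^N$ by $T(y)=\widehat x(\Pi_X[y])$. The fixed points of $T$ are the Nash equilibria. For twice continuously differentiable costs, put $\zeta_i=\inf_X\partial_{ii}^2f_i$ and $\zeta_{ij}=\sup_X|\partial^2_{ij}f_i|$. Define $\Gamma$ by $\gamma_{ii}=\mu/(\mu+\zeta_i)$ and $\gamma_{ij}=\zeta_{ij}/(\mu+\zeta_i)$ for $j\ne i$. Then
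\begin{equation}\label{lip}
|T(x)-T(y)|\le\Gamma|x-y|\qquad\forall x,y\in\R^N ;
\end{equation}
see \cite{FP} and \cite[Section 2.2]{LSPS}. The inequality survives the addition of private convex terms, such as recourse costs \cite[Section 6]{LSPS}.

A \emph{round} is one evaluation of $T$: a profile is announced and every player responds to it. The announced profile need not be the previous response.

\begin{assumption}\label{as}
There are $a\in(0,1)$, an integer $\tau\ge1$, and a row-stochastic matrix $P$ with a positive stationary distribution $\pi$ such that
\[
\Gamma\le aP\qquad\text{and}\qquad P^\tau\ge\tfrac34\,\one\pi^T .
\]
\end{assumption}
Under this assumption $T$ is an $a$-contraction in $\|\cdot\|_\infty$, so it has a unique fixed point $x^*$.

\begin{remark}\rm
{\bf (i)} Every irreducible $\Gamma$ with $\rho(\Gamma)<1$ satisfies Assumption~\ref{as} with $a=\rho(\Gamma)$ after a change of units. Let $w$ be its right Perron vector and measure $x_i$ in units of $w_i$. Then $\gamma_{ij}$ becomes $\gamma_{ij}w_j/w_i=aP_{ij}$ with $P$ stochastic. The diagonal is positive, so $P$ is aperiodic and $\tau$ is finite. All distances and constants refer to these units.

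{\bf (ii)} If $P$ is reversible and its second largest eigenvalue modulus is $\lambda$, one may take $\tau=\lceil(1-\lambda)^{-1}\ln(4/\min_i\pi_i)\rceil$ \cite[Chapter 12]{LP}.

{\bf (iii)} In the capacity game of \cite[Section 7.3]{LSPS}, keep the parameter choices made there and let $N\ge3$ be arbitrary. Then $1-a=1/(2N+3)$, $\pi$ is uniform, and $P_{ij}\ge1/(N+1)$. Hence $\tau=1$ for every $N$.
\end{remark}

\subsection{Background on the composed BR map}
Let $S=T^\tau$, which costs $\tau$ rounds to evaluate. Write $P^\tau=\frac34\one\pi^T+\frac14R$. The matrix $R$ is stochastic and $\pi^TR=\pi^T$, so it is nonexpansive in $\|\cdot\|_\pi$. From \eqref{lip} we have $|S(x)-S(y)|\le aP^\tau|x-y|$, and therefore
\begin{align}
\|S(x)-S(y)\|_\infty&\le a\big(\tfrac34\|x-y\|_\pi+\tfrac14\|x-y\|_\infty\big),\label{mix}\\
\|S(x)-S(y)\|_\pi&\le a\|x-y\|_\pi .\label{l1}
\end{align}
Sections~\ref{s3} and \ref{s4} apply to any map $T:\R^N\to\R^N$ satisfying \eqref{lip}. In both we are given $x_0$ and $r_0$ with $\|x_0-x^*\|_\infty\le r_0$, and a target $\epsilon\in(0,r_0/2]$. For a game one can take any $x_0\in X$ and $r_0=D$.

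\section{A Local Voting BR Scheme}\label{s3}
\subsection{Description of algorithm}
Each stage runs ordinary BR for a while. A player then compares its last response with each earlier one, and treats each comparison as a vote on the side of its equilibrium strategy. Steps that use only signs are familiar from Rprop \cite{RB}. Here the step length comes from a certified error bound $r$.

\begin{algorithm}[H]
\caption{Voting BR scheme}\label{a1}
Let $K=\lceil16+8\ln\frac1{1-a}\rceil$, $x=x_0$ and $r=r_0$.
\begin{enumerate}
\item[(1)] Set $x^0=x$ and $x^{t+1}=S(x^t)$ for $t=0,\dots,K-1$.
\item[(2)] Each player $i$ computes
$z_i=\dfrac1K\displaystyle\sum_{t=0}^{K-1}\Big[x_i^t+\frac r2\operatorname{sign}(x_i^K-x_i^t)\Big]$.
\item[(3)] Set $x:=S(z)$ and $r:=\frac78r$. If $r\le\epsilon$, return $x$; otherwise go to (1).
\end{enumerate}
\end{algorithm}
Step (2) needs no communication and no knowledge of $P$ or $\pi$.

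\subsection{Rate of convergence}
\begin{theorem}\label{t1}
Under Assumption~\ref{as}, $\|x-x^*\|_\infty\le r$ holds after every stage of Algorithm~\ref{a1}. The algorithm therefore reaches accuracy $\epsilon$ in $\tau(K+1)\lceil\ln(r_0/\epsilon)/\ln(8/7)\rceil$ rounds.
\end{theorem}
\pf Suppose the bound holds at the start of a stage. Define
\[
M_t=\|x^t-x^*\|_\infty\le r,\qquad p_t=M_t-M_{t+1},\qquad d_t=M_t-M_K .
\]
By \eqref{mix}, for $t<K$,
\begin{equation}\label{deficit}
d_t\ge p_t\ge(1-a)M_t,\qquad \sum_i\pi_i\big(M_t-|x_i^t-x_i^*|\big)\le\tfrac43p_t .
\end{equation}
Let $B_t=\{i:|x_i^t-x_i^*|\le M_K\}$. If $i\notin B_t$, then $x_i^K$ is strictly closer to $x_i^*$ than $x_i^t$ is. So $x_i^K-x_i^t$ has the sign of $x_i^*-x_i^t$, and the $t$th bracket in step (2) is within $r/2$ of $x_i^*$. If $i\in B_t$, it is within $r/2+M_t$. Hence
\begin{equation}\label{zerr}
\|z-x^*\|_\infty\le\frac{3r}2,\qquad \|z-x^*\|_\pi\le\frac r2+\frac1K\sum_{t<K}M_t\,\pi(B_t).
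\end{equation}
Terms with $d_t=0$ have $M_t=0$ and can be dropped. For the others, Markov's inequality and \eqref{deficit} give $\pi(B_t)\le\frac43p_t/d_t$. Since $M_t=d_t+M_K$,
\[
\sum_{t<K}M_t\,\pi(B_t)\le\frac43\Big(r+M_K\sum_{t<K}\frac{p_t}{d_t}\Big).
\]
Suppose $M_K>0$. We have $p_t/d_t=1-d_{t+1}/d_t\le\ln(d_t/d_{t+1})$ for $t\le K-2$, and the last ratio equals $1$. Using $d_0\le r$ and $d_{K-1}\ge(1-a)M_K$, we obtain
\[
M_K\sum_{t<K}\frac{p_t}{d_t}\le M_K\Big(1+\ln\frac{r}{(1-a)M_K}\Big)\le r\Big(1+\ln\frac1{1-a}\Big),
\]
because $m(1+\ln(r/m))\le r$ for $0<m\le r$. The outer inequality is trivial if $M_K=0$. By the choice of $K$, \eqref{zerr} now gives $\|z-x^*\|_\pi\le r/2+r/6$. Finally, \eqref{mix} yields
$\|S(z)-x^*\|_\infty\le\frac34\cdot\frac{2r}3+\frac14\cdot\frac{3r}2=\frac78r$. \qed

\section{A BR Scheme with an Optimal Rate}\label{s4}
Each jump of Algorithm~\ref{a1} creates a new transient, and the factor $\ln\frac1{1-a}$ pays for it at every stage. We now show how to pay only once. The idea is to keep a sign vector from one jump to the next, and to size the jumps so that they create no transient much larger than the current residual.

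In this section $\|\cdot\|=\|\cdot\|_\pi$ and $\langle\cdot,\cdot\rangle=\langle\cdot,\cdot\rangle_\pi$. Define
\[
U=\tfrac12(I+S),\qquad M(x)=\|x-x^*\|,\qquad \eta(x)=\|U(x)-x\| .
\]
By \eqref{l1}, $U$ is a contraction with modulus $(1+a)/2$. Thus neither $M$ nor the \emph{residual} $\eta$ increases under $U$, and
\begin{equation}\label{res}
\tfrac12(1-a)M(x)\le\eta(x)\le M(x).
\end{equation}

\subsection{Algorithm design}
Fix $J=4\cdot10^5$. Call $x$ \emph{settled} if $\eta(U^J(x))\ge\eta(x)/2$. The routine ${\rm Settle}(y)$ replaces $y$ by $U^J(y)$ until $y$ is settled. If it meets a point with $\eta(y)\le\eta_{\min}\triangleq(1-a)\epsilon/4$, the algorithm goes at once to step (4) with that point.

The algorithm stores a settled point $x$, an error bound $r$, and a \emph{baseline} $(v,h)$. Here $v$ is the difference of two points whose residuals are at most $h$. The \emph{quality} of the baseline is $\min\{\|v\|,r/8\}/h$.

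\begin{algorithm}[H]
\caption{BR scheme with a baseline}\label{a2}
Let $x={\rm Settle}(x_0)$, $r=r_0$ and $(v,h)=(U^J(x)-x,\eta(x))$.
\begin{enumerate}
\item[(1)] Put $\eta=\eta(x)$ and $g=U^J(x)-x$. Replace $(v,h)$ by $(g,\eta)$ if the latter has higher quality. Let $\kappa$ be the quality of $(v,h)$.
\item[(2)] Take a sign vector $\sigma$ of $v$ and choose $u\in\{\sigma,-\sigma\}$ with $\langle u,g\rangle\ge0$. Set $b=\min\{48\kappa\eta,r/2\}$ and $y=U^J(x+bu)$.
\item[(3)] If $\eta(y)>6\eta$ or $\|y-x\|<b/2$, \emph{reject}: set $r:=r/2$. Otherwise \emph{accept}: set $(v,h):=(y-x,6\eta)$, then $x:={\rm Settle}(y)$, and if $b=r/2$ set $r:=5r/8$. Go to (1).
\item[(4)] Project onto the box $\{z:\|z-x_0\|_\infty\le r_0\}$, apply $S$ another $\lceil\log_4(4r_0/\epsilon)\rceil$ times, and return the result.
\end{enumerate}
\end{algorithm}
The only global quantities are the $\pi$-weighted averages in the tests. Any player who sees all the responses can compute them.

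\subsection{Convergence analysis}
We measure how far the entries of $v$ are from having equal magnitude by
\[
\omega(v)=\big\||v|-\|v\|\one\big\|=\big\|v-\|v\|\sigma\big\|,
\]
where $\sigma$ is any sign vector of $v$. The first lemma says that points with small residuals are nearly collinear.

\begin{lemma}\label{line}
Let Assumption~\ref{as} hold.

(a) For all $x,y$, we have $\omega(x-y)\le6(\eta(x)+\eta(y))$.

(b) Let $p,q,p',q'$ have residuals at most $h$, and suppose $\|p-q\|\ge m$ and $\|p'-q'\|\ge m$ for some $m>0$. If $\sigma$ and $\sigma'$ are sign vectors of $p-q$ and $p'-q'$, then $\min_\pm\|\sigma\pm\sigma'\|\le144h/m$.
\end{lemma}
\pf See Appendix~\ref{appA}. \qed

The second lemma says that the iterates cannot keep moving without approaching $x^*$.

\begin{lemma}\label{move}
Under Assumption~\ref{as}, for every $x$,
\[
J\,\eta(U^J(x))\le5\big(M(x)-M(U^J(x))\big)+2\,\omega(x-x^*).
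\]
\end{lemma}
\pf See Appendix~\ref{appB}. \qed

\begin{lemma}\label{inv}
At the start of every iteration of Algorithm~\ref{a2}, $M(x)\le r$. Moreover, $\kappa\ge4000$ after step (1).
\end{lemma}
\pf By construction, $x$ is settled, $\eta_{\min}<\eta(x)\le h$, and $v$ is a difference of points with residuals at most $h$. The bound $M(x)\le r$ holds initially. Assume it holds at the start of an iteration. Write $M=M(x)$, and let $s$ be a sign vector of $x^*-x$.

\emph{Step 1: the settled point.} Lemma~\ref{line}(a) gives $\omega(x-x^*)\le6\eta$ and $\omega(g)\le12\eta$. As $x$ is settled, Lemma~\ref{move} gives $M-M(x+g)\ge(J/2-12)\eta/5\ge J\eta/12$. Also $M(x+g)\ge\langle s,x^*-x-g\rangle=M-\langle s,g\rangle$. Therefore
\begin{equation}\label{settled}
r\ge M\ge J\eta/12,\qquad J\eta\ge\|g\|\ge\langle s,g\rangle\ge J\eta/12 .
\end{equation}
It follows that $\kappa\ge J/96\ge4000$ and $b\ge J\eta/24$. Put $L=\kappa h=\min\{\|v\|,r/8\}$.

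\emph{Step 2: if $M\ge L$, the direction is accurate.} Apply Lemma~\ref{line}(b) to the baseline and the pair $x^*,x$. Some $u'\in\{\sigma,-\sigma\}$ has $\|u'-s\|\le144/\kappa\le0.036$. By \eqref{settled},
\[
\langle u',g\rangle\ge\langle s,g\rangle-\|u'-s\|\,\|g\|-2\omega(g)\ge\big(J/12-0.036J-24\big)\eta>0 ,
\]
so $u=u'$. Consequently $y_0=x+bu$ satisfies
\begin{equation}\label{jump}
\|x^*-y_0-(M-b)s\|\le E\triangleq6\eta+144b/\kappa,\qquad E\le\min\{b/8,\ J\eta/9\}.
\end{equation}
The two bounds on $E$ follow from $b\ge J\eta/24$ and $b\le48\kappa\eta$, respectively.

\emph{Step 3: rejection.} Suppose $M\ge\max\{L,b\}$. By \eqref{jump}, $M(y_0)\le M-b+E$ and $\omega(y_0-x^*)\le2E$. Since $U$ is nonexpansive, $\|y-x\|\le b+\|g\|\le b+J\eta$, so $M(y)\ge M-b-J\eta$. Lemma~\ref{move} applied to $y_0$ gives
\[
J\eta(y)\le5(E+J\eta)+4E\le6J\eta .
\]
Furthermore, $\|y-x\|\ge M-M(y_0)\ge b-E\ge b/2$. So the trial is accepted. A rejection therefore implies $M<\max\{L,b\}\le r/2$.

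\emph{Step 4: acceptance.} The new point is at distance at most $M(y_0)$ from $x^*$. If $M<L$, then $M(y_0)\le r/8+b\le5r/8$. If $M\ge L$, then $M(y_0)\le|M-b|+b/8$ by \eqref{jump}. This is at most $r$ in all cases, and at most $9r/16$ when $b=r/2$. \qed

\subsection{Rate of convergence}
\begin{theorem}\label{t2}
Under Assumption~\ref{as}, Algorithm~\ref{a2} returns a point within $\epsilon$ of $x^*$ in $\|\cdot\|_\infty$ after
\[
\cO\Big(\tau\ln\frac{r_0}{(1-a)\epsilon}\Big)\quad\text{rounds}.
\]
\end{theorem}
\pf Let $\ell=\ln(r_0/\eta_{\min})$. Until step (4) is reached, Lemma~\ref{inv} and \eqref{res} give $r\ge\eta>\eta_{\min}$. Since $\eta\le h$, they also give $1\le\kappa\le r/(8\eta)\le e^\ell$. Let $\kappa'$ be the quality in the following iteration. There are three cases.
\begin{itemize}
\item After a rejection, $r$ is halved and $\kappa'\ge\kappa/2$.
\item After an acceptance with $b=r/2$, $r$ is multiplied by $5/8$ and $\kappa'\ge(5r/64)/(6\eta)\ge\kappa/10$.
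\item After an acceptance with $b=48\kappa\eta<r/2$, $r$ is unchanged and $\kappa'\ge(b/4)/(6\eta)=2\kappa$.
\end{itemize}
The range of $r$ shows that the first two cases occur $\cO(\ell)$ times. The range of $\kappa$ then shows the same for the third.

The residual of the stored point is initially at most $r_0$. An acceptance multiplies it by at most $6$, and each replacement inside Settle at least halves it. So there are $\cO(\ell)$ replacements in total. Each iteration and each replacement costs $\cO(J\tau)=\cO(\tau)$ rounds.

At step (4), \eqref{res} gives $M\le\epsilon/2$. The box contains $x^*$, so projection increases no coordinate error and leaves a maximum error of at most $2r_0$. By \eqref{mix} and \eqref{l1}, after $j$ further applications of $S$ the maximum error is at most $\epsilon/2+2r_04^{-j}$. For the stated $j$ this is at most $\epsilon$. \qed

\begin{remark}\rm
The constant $J$ has not been optimized. Algorithm~\ref{a2} serves to identify the optimal order, and the explicit bound for Algorithm~\ref{a1} is smaller for any realistic $a$.
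\end{remark}

\section{Inexact Responses and Overall Iteration Complexity}\label{s5}
In a stochastic game, $T_i(y)$ can only be estimated. We use the following consequence of \cite[Lemma 3]{LSPS}, valid under the standing assumptions of that paper. There is a constant $Q\ge D^2$ such that, for all $i$ and $y$, $t$ projected SG steps on the proximal BR problem produce an estimate $z$ with
\begin{equation}\label{sa}
\mathbb E\big[(z-T_i(y))^2\big]\le Q/t .
\end{equation}

\subsection{Repairing inexact responses}
Let $d_i(y,y')=\sum_j\gamma_{ij}|y_j-y_j'|$. Suppose player $i$ has already reported values $w_s$ at profiles $y_s$, $s<t$, and now holds an estimate $z_t$ of $T_i(y_t)$. It reports the projection $w_t$ of $z_t$ onto the interval
\begin{equation}\label{clamp}
\Big[\max_{s<t}\big(w_s-d_i(y_s,y_t)\big),\ \min_{s<t}\big(w_s+d_i(y_s,y_t)\big)\Big].
\end{equation}
For $t=1$ the interval is $\R$. This is McShane's extension \cite{Mc} applied one point at a time, and it uses only row $i$ of $\Gamma$.

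\begin{lemma}\label{repair}
Suppose that every estimate in a finite run has error at most $\alpha$. Then the reported values are exact values of a map $\widetilde T$ that satisfies \eqref{lip}. The fixed point of $\widetilde T$ is within $\alpha/(1-a)$ of $x^*$ in $\|\cdot\|_\infty$.
\end{lemma}
\pf Fix $i$. We show by induction that the reports are $1$-Lipschitz with respect to $d_i$ and within $\alpha$ of $T_i$. The first property makes \eqref{clamp} nonempty, and projecting onto \eqref{clamp} preserves it. By the second property and \eqref{lip}, the left endpoint is at most $T_i(y_t)+\alpha$ and the right endpoint is at least $T_i(y_t)-\alpha$. Hence $|w_t-T_i(y_t)|\le\alpha$.

Let $\widetilde T_i(y)$ be the median of $T_i(y)-\alpha$, $T_i(y)+\alpha$ and $\min_s(w_s+d_i(y_s,y))$. It is $1$-Lipschitz with respect to $d_i$, agrees with the reports, and is within $\alpha$ of $T_i$ everywhere. The fixed point $\tilde x$ then satisfies $\|\tilde x-x^*\|_\infty\le\alpha+a\|\tilde x-x^*\|_\infty$. \qed

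\subsection{Complexity bound}
\begin{theorem}\label{t3}
Let Assumption~\ref{as} and \eqref{sa} hold, and let $\epsilon\in(0,D/2]$ and $\delta\in(0,1)$. There is a scheme that finds $x$ with $\|x-x^*\|_\infty\le\epsilon$ with probability at least $1-\delta$. It uses $\cO(\tau\ln\frac D{(1-a)\epsilon})$ rounds, and each player takes
\[
\cO\Big(\frac{mQ}{(1-a)^2\epsilon^2}\,\ln\frac{2Nm}{\delta}\Big)\quad\text{projected SG steps},\qquad\text{where } m=\cO\Big(\tau\ln\frac2{1-a}\Big).
\]
A scheme built on Algorithm~\ref{a1} obeys the same bound on SG steps and uses $\cO(m\ln\frac D\epsilon)$ rounds.
\end{theorem}
\pf Let $q=(1-a)/2$, $n=\lceil\ln(D/\epsilon)/\ln(1/q)\rceil$ and $\rho_j=\epsilon q^{j-n}$. Then $\rho_0\ge D>\rho_1$ and $\rho_n=\epsilon$. Start from a point of $X$. In phase $j=1,\dots,n$, run Algorithm~\ref{a2} from the current point with radius $2\rho_{j-1}$ and target $\rho_j/2$. Responses are repaired using the reports of that phase only. Theorem~\ref{t2} gives a bound $m=\cO(\tau\ln\frac2{1-a})$ on the length of an exact run with these parameters, and we end the phase after at most $m$ rounds.

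Put $\alpha_j=(1-a)\rho_j/2$. Suppose that phase $j$ starts within $\rho_{j-1}$ of $x^*$ and that all its estimates have error at most $\alpha_j$. By Lemma~\ref{repair}, the phase is an exact run on a map whose fixed point is within $\rho_j/2$ of $x^*$. It therefore finishes and ends within $\rho_j$ of $x^*$.

By \eqref{sa}, a run of $\lceil4Q/\alpha_j^2\rceil$ SG steps has error at most $\alpha_j$ with probability at least $3/4$. As in \cite{NY}, we take as the estimate the median of $\lceil8\ln(Nm2^{n-j+1}/\delta)\rceil$ independent runs. By Hoeffding's inequality it fails with conditional probability at most $\delta2^{j-n-1}/(Nm)$. A union bound over players, rounds and phases gives total failure probability at most $\delta$.

The number of rounds is at most $nm$. The number of SG steps per player is
\[
\cO\Big(\frac{mQ}{(1-a)^2\epsilon^2}\sum_{k\ge0}q^{2k}\Big(k+\ln\frac{2Nm}\delta\Big)\Big),
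\]
and $q\le1/2$. For Algorithm~\ref{a1}, repeat the argument with $q=1/2$ and Theorem~\ref{t1}. \qed

\begin{remark}\rm
The schemes can run in the asynchronous model of \cite[Section 5]{LSPS}, with update gaps at most $B_1$ and delays at most $B_2$. Players label their messages by round and wait for the ones they need \cite{Aw}. A round then lasts $\cO(B_1+B_2)$ epochs, and the number of SG steps does not change.
\end{remark}

\section{Lower Bounds}\label{s6}
A \emph{$K$-round method} chooses profiles $y_1,\dots,y_K\in X$ adaptively, observes all responses to them, and outputs $y_{K+1}\in X$. It may be randomized and centralized, and may use unlimited computation. The proof below adapts the standard technique of hiding a chain of random directions \cite{NY,WS}.

\begin{theorem}\label{t4}
Let $a\in[1/2,1)$, let $\tau,K\ge1$ be integers, and fix a $K$-round method.

(a) There is a game with $X_i=[-1,1]$, satisfying Assumption~\ref{as} with these $a$ and $\tau$, on which with probability at least $9/10$
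\[
\|y_{K+1}-x^*\|_\infty\ge\tfrac12\exp\big(-K(4(1-a)+8/\tau)\big).
\]

(b) There is a two-player game with vector strategies whose matrix $\Gamma$, defined with Euclidean norms as in \cite{LSPS}, satisfies Assumption~\ref{as} with this $a$ and $\tau=1$. On it, with probability at least $9/10$, the Euclidean error of player $1$ is at least $a^{2K}/(4\sqrt{K+1})$ times the diameter of $X_1$.
\end{theorem}
\pf \emph{The chain.} Fix $\lambda\in(0,1)$, and put $L=K+1$ and $\theta=\lambda^K/(4K+2)$. Choose a smooth $\phi$ with $0\le\phi'\le1$, $\phi=0$ on $(-\infty,\theta]$, and $\phi(t)\ge t-2\theta$. Split $[-1,1]^{Lw}$ into $L$ layers $x^{(l)}$ of width $w$, where $2L^2e^{-w\theta^2/2}\le1/10$. Draw independent uniform vectors $s^1,\dots,s^L\in\{\pm1\}^w$, and define a self-map $H$ of the cube by
\[
H^{(1)}(x)=s^1,\qquad H^{(l+1)}(x)=\lambda\,\phi\big((s^l)^Tx^{(l)}/w\big)\,s^{l+1}.
\]
Its fixed point $\bar x$ has layers $c_ls^l$, with $c_1=1$ and $c_{l+1}\ge\lambda c_l-2\theta$. Hence $c_L-\theta\ge\lambda^K/2$.

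Consider a method that evaluates $H$ at no more than two points per round and outputs a point $y$. In an auxiliary run, answer round $t$ with the layers above $t$ set to zero. The queries of round $t$ are then independent of $s^t,\dots,s^L$, and $y$ is independent of $s^L$. By Hoeffding's inequality and a union bound, the following holds with probability at least $9/10$: every query $x$ of round $t$ has $(s^l)^Tx^{(l)}/w\le\theta$ for all $l\ge t$, and $(s^L)^Ty^{(L)}/w\le\theta$. On this event the auxiliary run coincides with the true run, and
\begin{equation}\label{miss}
(s^L)^T(\bar x^{(L)}-y^{(L)})/w\ge\lambda^K/2 .
\end{equation}
By averaging, some fixed choice of $s^1,\dots,s^L$ gives \eqref{miss} with probability at least $9/10$.

(a) Let $\beta=\min\{3/4,2/\tau\}$, $c=a(1-\beta)$, $\lambda=c^2$ and $\mu=c$. Take $N=Lw$ players with $f_i(x)=x_i^2/2-x_iH_i(x)$, noting that $H_i$ does not depend on $x_i$. The equilibrium is $\bar x$, and $H(y)$ determines all responses to $y$. Let $C$ be the doubly stochastic matrix that averages over the preceding layer, cyclically. Then
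\[
\Gamma\le cW\le aP,\qquad\text{where}\quad W=\frac{I+cC}{1+c},\quad P=(1-\beta)W+\frac\beta N\one\one^T .
\]
Here $\pi$ is uniform and $P^\tau\ge(1-(1-\beta)^\tau)\one\pi^T\ge\frac34\one\pi^T$. By \eqref{miss}, the maximum error is at least $c^{2K}/2$. It remains to note that $\ln(1/c)\le2(1-a)+2\beta\le2(1-a)+4/\tau$.

(b) Let $\lambda=\mu=a/(2-a)$, so that $\lambda\ge a^2$. Both players choose points of $[-1,1]^{Lw}$, with $f_1=\frac12\|x_1\|_2^2-x_1^TH(x_2)$ and $f_2=\frac12\|x_2\|_2^2-x_2^TH(x_1)$. The map $H$ is $\lambda$-Lipschitz in the Euclidean norm. Thus every entry of $\Gamma$ is at most $\lambda/(1+\lambda)=a/2$, and we may take $P=\frac12\one\one^T$. The equilibrium is $(\bar x,\bar x)$, and a round evaluates $H$ at two points. By \eqref{miss}, the error of player $1$ is at least $\sqrt w\,\lambda^K/2$. The diameter of $X_1$ is $2\sqrt{Lw}$. \qed

\begin{corollary}
Let $a\in[1/2,1)$ and $0<\epsilon\le(1-a)D/8$. Consider all games with scalar strategies, and any number of players, that satisfy Assumption~\ref{as} with given $a$ and $\tau$. The optimal worst-case number of rounds to reach maximum error $\epsilon$ with probability at least $1/2$ is
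\[
\Theta\Big(\min\Big\{\tau,\frac1{1-a}\Big\}\ln\frac D\epsilon\Big).
\]
\end{corollary}
\pf For the upper bound, use the better of ordinary BR and Algorithm~\ref{a2}, noting that $\ln\frac1{1-a}\le\ln\frac D\epsilon$. For the lower bound, rescale Theorem~\ref{t4}(a) to intervals of length $D$ and use $\ln\frac D{4\epsilon}\ge\frac12\ln\frac D\epsilon$. \qed

\section{Concluding Remarks}\label{s7}
For scalar strategies, the matrix $\Gamma$ supports much faster convergence than its spectral radius suggests. The best achievable linear rate is governed by the smaller of the mixing time and $(1-a)^{-1}$. A rule that each player applies to its own responses comes within a factor $\ln\frac2{1-a}$ of this rate. We do not know whether that factor is necessary for such local rules, or whether the additive term $\tau\ln\frac1{1-a}$ in Theorem~\ref{t2} can be removed. The bound on SG steps is an upper bound only, and we have not tested the schemes numerically.

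\appendix
\section{Proof of Lemma~\ref{line}}\label{appA}
Let $v=x-y$ and $v'=S(x)-S(y)$. The vector $P^\tau|v|-|v'|$ is nonnegative, so its norm is $\|v\|-\|v'\|$. Also $P^\tau|v|-\|v\|\one=\frac14R(|v|-\|v\|\one)$. The triangle inequality gives
\begin{equation}\label{key}
\big\||v'|-\|v\|\one\big\|\le\|v\|-\|v'\|+\tfrac14\omega(v).
\end{equation}

(a) By \eqref{key}, $\omega(v)\le2\|v-v'\|+\frac14\omega(v)$. Since $\|v-v'\|\le2(\eta(x)+\eta(y))$, we get $\omega(v)\le\frac{16}3(\eta(x)+\eta(y))$.

(b) First take three points $z_1,z_2,z_3$ with residuals at most $h$. Let $A=z_1-z_2$ and $B=z_2-z_3$ have norms $\alpha,\beta$ and sign vectors $\sigma_A,\sigma_B$. Applying (a) to $A$, $B$ and $A+B$ gives
\[
\big\||\alpha\sigma_A+\beta\sigma_B|-\|A+B\|\one\big\|\le36h .
\]
The entries of $|\alpha\sigma_A+\beta\sigma_B|$ equal $\alpha+\beta$ where the two signs agree, on a set of $\pi$-mass $t$ say, and $|\alpha-\beta|$ elsewhere. These values differ by $2\min\{\alpha,\beta\}$. So the left side is at least $2\min\{\alpha,\beta\}\min\{t,1-t\}$. As $\min_\pm\|\sigma_A\pm\sigma_B\|=2\min\{t,1-t\}$,
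\begin{equation}\label{three}
\min\{\alpha,\beta\}\,\min_\pm\|\sigma_A\pm\sigma_B\|\le36h .
\end{equation}
Now one of $p,q$ is at distance at least $m/2$ from $p'$, and by symmetry we may assume it is $p$. Apply \eqref{three} to $(q,p,p')$ and to $(p,p',q')$, with the same sign vector of $p-p'$. Each of $\sigma$ and $\sigma'$ is within $72h/m$ of that sign vector or of its negative, which proves the claim. \qed

\section{Proof of Lemma~\ref{move}}\label{appB}
Let $e=x-x^*$, $f=S(x)-x^*$ and $e'=U(x)-x^*=(e+f)/2$. Define the nonnegative numbers
\[
A=\|e\|-\|f\|,\qquad B=\tfrac12(\|e\|+\|f\|)-\|e'\|,\qquad p=\|e\|-\|e'\|=\tfrac12A+B .
\]
By \eqref{key}, $\big\||f|-\|e\|\one\big\|\le A+\frac14\omega(e)$. Entrywise we have the identity $|f-e|=\big||f|-|e|\big|+|e|+|f|-|e+f|$. Therefore
\[
\eta(x)=\tfrac12\|f-e\|=\tfrac12\big\||f|-|e|\big\|+B\le p+\tfrac58\omega(e).
\]
Since $\frac12(|e|+|f|)-|e'|$ is nonnegative and has norm $B$,
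\[
\omega(e')\le B+\tfrac12\omega(e)+\tfrac12\big(A+\tfrac14\omega(e)\big)+p=2p+\tfrac58\omega(e).
\]
Apply both inequalities along $x^t=U^t(x)$. Write $\omega_t=\omega(x^t-x^*)$ and $\Delta=M(x)-M(x^J)$. Summing the second inequality gives $\sum_{t<J}\omega_t\le\frac83(\omega_0+2\Delta)$. Summing the first then gives
\[
\sum_{t<J}\eta(x^t)\le\tfrac{13}3\Delta+\tfrac53\omega_0 .
\]
The residuals are nonincreasing, so the left side is at least $J\eta(x^J)$. \qed

\end{document}
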